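# Minimax Regret of Causal Linear Bandits via One-Shot Gaussian Transmission

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal bandits in which the law of the reward's parents under each intervention is known, and the mean reward is linear in $d$ features of those parents. Lu, Meisami, Tewari and Yan (2020) obtained regret $\tilde O(d\sqrt T)$ for this problem. We determine how far that bound can be improved.

View the causal model as a channel $P$ from interventions to parents. Let $J_d(P)$ be the largest reduction in mean squared error achievable by sending a standard Gaussian vector in $\mathbb R^d$ through one use of $P$. We give an algorithm with regret $O(\sqrt{dT\,J_d(P)})$. Since $J_d(P)$ is at most twice the Shannon capacity, this is $O(\sqrt{dTn\log k})$ for $n$ parents with $k$ values each, however many interventions there are.

For worst-case features, we prove a lower bound that matches up to an absolute constant for **every** $P$, provided interventions may depend on an exogenous segment variable. Without segments, and above a logarithmic threshold on the channel's strength, the bounds match up to a constant for independently controlled parents and up to $\sqrt{\log d}$ in general. Algorithms that discard the realized parents, including CL-UCB and CL-TS, can suffer $\Omega(d\sqrt T)$ regret even when $J_d(P)$ is arbitrarily small.

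## 1 INTRODUCTION

In a causal bandit problem, a learner repeatedly intervenes on a system and collects a reward (Lattimore et al., 2016). There are often exponentially many interventions, but they affect the reward only through its parents in a causal graph. In an email campaign, for instance, the marketer chooses a product and a purpose. The recipient reacts to the subject line and template of a message drawn at random from the corresponding pool.

Lu et al. (2020) showed how to exploit knowledge of the parents' distribution under each intervention. With $n$ parents taking $k$ values each, their algorithm C-UCB has regret $\tilde O(\sqrt{k^nT})$. When the reward is linear in $d$ features of the parents, their algorithms CL-UCB and CL-TS have regret $\tilde O(d\sqrt T)$, the latter in the Bayesian sense.

The linear algorithms replace each intervention by its mean feature vector and run an ordinary linear bandit method. They observe the realized parents but never use them, and their bound does not depend on the causal model. This leaves a basic question: which property of the causal model determines the regret of a causal linear bandit?

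### 1.1 OUR CONTRIBUTIONS

Our answer is a quantity from joint source-channel coding, which we call the *Gaussian gain* $J_d(P)$ (Definition 1).

We propose an algorithm, CL-LEV, with regret at most $81\sqrt{dT\,J_d(P)}$ for every model and horizon (Theorem 1). In particular, one factor $\sqrt d$ in the bound of Lu et al. can always be replaced by the square root of the Shannon capacity $C(P)\le n\log k$.

Our main lower bound holds model by model. For every $P$, if interventions can be targeted at $d^{O(1)}$ segments of the population, some feature map forces regret at least $\frac1{24}\sqrt{dT\,J_d(P)}$ (Theorem 2). Targeting does not change $J_d$, so this identifies the minimax regret up to an absolute constant.

We also prove lower bounds without segments (Theorem 3). They give the rate $\Theta(\sqrt{dT\min\{d,C(P)\}})$ for independently controlled parents, and the worst-case rate $\Theta(\sqrt{dT\min\{d,n\log k\}})$ over all models, both above a logarithmic threshold.

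Finally, we show that the improvement requires the realized parents (Theorem 4).

### 1.2 RELATED WORK

Let $\mathcal A$ be the set of interventions and $\mathcal Z$ the set of parent configurations. Most work in this setting since Lu et al. (2020) allows an arbitrary reward function on $\mathcal Z$. Bilodeau et al. (2022) and Liu et al. (2024) study adaptation to the causal structure, and the latter obtain a bound in terms of the rank of $P$. Drazkowski et al. (2027) attain $O(\sqrt{\min\{|\mathcal A|,|\mathcal Z|\}T})$.

The closest work in spirit is that of Eldowa et al. (2024), who also treat $P$ as a channel. Their regret bound has leading term $\sqrt{C_{\chi^2}T\log|\mathcal A|}$, where $C_{\chi^2}\ge e^{C(P)}-1$ is the chi-squared capacity. They prove nearly matching lower bounds for three families of channels. They also obtain $O(\sqrt{C(P)T})$ under full information, and a separation from linear bandit feedback of the same kind as Theorem 4. None of these bounds exploits features of the parents.

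Kirschner and Krause (2019) regress on realized features, which improves the confidence radius but leaves the rate at $\tilde O(d\sqrt T)$. Applied to mean features, linear bandit algorithms give $\tilde O(\sqrt{dT\log|\mathcal A|})$ (Lattimore and Szepesvári, 2020) and $O(d\sqrt T)$ (Wang, 2026). Theorem 1 implies both rates. For a noiseless $P$, our lower bounds concern finite-action linear bandits, where results of this type are known (Zhou, 2019; Li et al., 2019). Channels also appear in communication-constrained bandits (Mayekar et al., 2023), but there they carry the feedback.

We borrow several techniques:

- The epoch structure follows Simchi-Levi and Xu (2022), and the exploration rule is related to the log-determinant barrier of Foster et al. (2020).
- Leave-one-out leverage bounds go back to Forster and Warmuth (2002), and pessimistic estimates are standard in offline learning (Jin et al., 2021).
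- Wagenmaker et al. (2021) use Gaussian widths in regret bounds.
- Our lower bounds use Gaussian priors (Rusmevichientong and Tsitsiklis, 2010), averaging over random rotations (Bourgain et al., 1988) and threshold decoding (Shannon, 1957).

## 2 PROBLEM SETUP

The sets $\mathcal A$ and $\mathcal Z$ are finite. The learner knows the distributions $P_a(z)=P(\mathrm{Pa}_Y=z\mid a)$ and a feature map $f:\mathcal Z\to\mathbb R^d$. We write $P_ah=\sum_zP_a(z)h(z)$, and $P_\tau=\sum_a\tau(a)P_a$ for a distribution $\tau$ on $\mathcal A$.

In round $t$ the learner picks $a_t$, then observes $Z_t\sim P_{a_t}$ and
$$Y_t=\mu(Z_t)+\xi_t,\qquad \mu(z)=\langle f(z),\theta\rangle .$$
The noise $\xi_t$ is drawn afresh from a centered 1-subgaussian law that may depend on $Z_t$. Let $\mu_a=P_a\mu$, let $a^*$ maximize $\mu_a$, and let $R_T=\sum_{t\le T}(\mu_{a^*}-\mu_{a_t})$.

**Minimax regret.** An instance is *admissible* if it satisfies the assumptions of Lu et al.: $\|f(z)\|\le1$, $\|\theta\|\le1$ and $\mu_a\in[0,1]$. Over admissible instances, define
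$$\mathfrak R_T(P,d)=\sup_f\ \inf_{\text{algorithm}}\ \sup_{\theta,\ \text{noise}}\ \mathbb E R_T .$$

**Gaussian gain.** Throughout, $G\sim N(0,I_d)$. An *encoder* is a measurable map $\phi:\mathbb R^d\to\mathcal A$. A *decoder* is a map $u:\mathcal Z\to\mathbb R^d$.

**Definition 1 (Gaussian Gain).** With $Z\sim P_{\phi(G)}$,
$$J_d(P)=d-\inf_{\phi,u}\mathbb E\|G-u(Z)\|^2 .$$

Put $F_u(x)=\max_aP_a\big[2\langle x,u\rangle-\|u\|^2\big]$. Optimizing over the encoder first, or the decoder first, gives
$$J_d(P)=\sup_u\mathbb EF_u(G)=\sup_\phi\mathbb E\big\|\mathbb E[G\mid Z]\big\|^2 .\tag{1}$$
Since $F_u(tx)=t^2F_{u/t}(x)$ for $t>0$, and $F_u(0)\le0$, every decoder satisfies
$$\mathbb EF_u(tG)\le t^2J_d(P)\qquad(t\ge0).\tag{2}$$

Logarithms are natural. The Shannon capacity $C(P)$ is the maximum of $I(A;Z)$ over laws of the intervention $A$.

**Lemma 1 (Properties of the Gain).**

(a) $J_d(P)\le\min\{d,2C(P)\}$, and $C(P)\le\log\min\{|\mathcal A|,|\mathcal Z|\}$.

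(b) If $d'\le d$, then $\frac{d'}{d}J_d(P)\le J_{d'}(P)\le J_d(P)$.

(c) For all $a,b\in\mathcal A$ and every scalar- or vector-valued $h$,
$$\|P_ah-P_bh\|^2\le4J_d(P)\,\big(P_a\|h\|^2+P_b\|h\|^2\big).$$

By (c), $J_d(P)=0$ only when all $P_a$ coincide. We exclude this trivial case.

## 3 CAUSAL LINEAR BANDIT ALGORITHM

The learner cannot choose its regression design, because the parents are random. A rare configuration may also have a feature vector unlike any seen so far. We handle both issues with truncated leverage scores.

For a positive semidefinite matrix $V$ with pseudoinverse $V^+$, let
$$w_V(z)=\begin{cases}\min\{1,\ f(z)^\top V^+f(z)\}&\text{if }f(z)\in\operatorname{range}V,\\ 1&\text{otherwise.}\end{cases}$$
Define $v_N(a,\tau)=\mathbb E[P_aw_V]$, where $V=\sum_{i\le N}f(Z_i)f(Z_i)^\top$ and the $Z_i$ are i.i.d. from $P_\tau$. This measures the uncertainty about $a$ that remains after $N$ plays of $\tau$. It depends only on $P$ and $f$, so the learner knows it.

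> **Algorithm 1: Causal Linear Leverage Equilibrium (CL-LEV)**
>
> **Input:** $P$, $f$ and a number $J\ge J_d(P)$.
>
> **Initialization:** $L_{-1}\equiv0$.
>
> For epochs $\ell=0,1,2,\dots$, set $N_\ell=2^\ell d$ and $\beta_\ell=\sqrt{JN_\ell/d}$, and do the following.
>
> 1. Find a distribution $\tau_\ell$ supported on the maximizers of $a\mapsto L_{\ell-1}(a)+4\beta_\ell\,v_{N_\ell}(a,\tau_\ell)$.
> 2. Play $N_\ell$ independent draws from $\tau_\ell$.
> 3. From this epoch's data, form $V=\sum_tf(Z_t)f(Z_t)^\top$ and $\hat\theta=V^+\sum_tf(Z_t)Y_t$.
> 4. Set $L_\ell(a)=P_a\big[\langle f,\hat\theta\rangle\mathbf 1\{w_V<1\}-\beta_\ell w_V\big]$.

Because $v_N(a,\cdot)$ is a polynomial, Step 1 has a solution by Kakutani's fixed point theorem. We take the lexicographically smallest one.

**Theorem 1 (Regret Bound for CL-LEV).** If $|\mu(z)|\le1$ for all $z$, then for every $T$,
$$\mathbb ER_T\le81\sqrt{dTJ}.$$
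Hence $\mathfrak R_T(P,d)\le81\sqrt{dT\,J_d(P)}\le81\sqrt{dT\min\{d,2C(P)\}}$.

The gain enters because the whitened least squares error behaves like a Gaussian vector. Selecting the intervention that this error favors most amounts to encoding it, with the whitened features acting as the decoder.

## 4 LOWER BOUNDS

### 4.1 A MATCHING BOUND FOR EVERY MODEL

The *segmented model* $P^{[S]}$ has interventions $\mathbf a\in\mathcal A^S$ and parents $(s,z)$. The segment $s$ is uniform on $\{1,\dots,S\}$, and $z\sim P_{\mathbf a(s)}$. In the email example, the marketer chooses one intervention for each customer segment.

This is again a model of the form in Section 2. The maximum defining $F_u$ separates over segments, so (1) gives $J_d(P^{[S]})=J_d(P)$.

**Theorem 2 (Minimax Regret with Segments).** There is an absolute constant $c_1$ such that the following holds for every $P$ and every $d\ge2$. Write $J=J_d(P)$. If $S\ge c_1d^3\log d$ is even and $JT\ge c_1d^2\big(d+\log_+(1/J)\big)$, then
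$$\tfrac1{24}\sqrt{dTJ}\ \le\ \mathfrak R_T(P^{[S]},d)\ \le\ 81\sqrt{dTJ}.$$

The segment variable therefore needs only $O(\log d)$ additional binary parents.

The proof turns the coding problem into a bandit. Up to an additive term, the mean reward is $-\epsilon\|G-U_su(z)\|^2$. Here $G$ is the unknown parameter, $u$ is a nearly optimal decoder, and $U_s$ is an orthogonal matrix attached to the segment. Because of these rotations, an estimate of $G$ is useful only in proportion to its squared length. The term $-\epsilon\|u(z)\|^2$ then charges the learner for each observation at least as much as that observation can later earn.

### 4.2 LOWER BOUNDS WITHOUT SEGMENTS

Without segments some condition on $P$ is necessary, since a model with two interventions has regret $O(\sqrt T)$ in every dimension. A logarithmic amount of gain suffices.

**Theorem 3 (Minimax Regret without Segments).** There are absolute constants $c,c_2>0$ such that the following hold for $d,k\ge2$ and $T\ge d^3$.

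(a) If $J_d(P)\ge c_2\log d$, then $\mathfrak R_T(P,d)\ge c\sqrt{dT\,J_d(P)/\log d}$.

(b) Let $P=W_1\otimes\dots\otimes W_n$, where each channel $W_i$ has at most $k$ outputs, and let $C=\sum_iC(W_i)$. If $\min\{d,C\}\ge c_2\log(dk)$, then
$$\mathfrak R_T(P,d)=\Theta\big(\sqrt{dT\min\{d,C\}}\big).$$

(c) If $\min\{d,n\log k\}\ge c_2\log d$, then the supremum of $\mathfrak R_T(P,d)$ over models with $|\mathcal Z|=k^n$ is $\Theta\big(\sqrt{dT\min\{d,n\log k\}}\big)$.

The constants in $\Theta$ are absolute. The proof builds a channel code and assigns a random unit vector to each message. No adaptive experiment with a limited budget can measure more than $d^2$ of these directions well, while the code has far more messages than that.

### 4.3 LOWER BOUND FOR PARENT-BLIND METHODS

Call an algorithm *parent-blind* if its choices depend only on $P$, $f$, $T$, past interventions, past rewards and internal randomness. CL-UCB and CL-TS are parent-blind under any tuning.

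**Theorem 4 (Lower Bound for Parent-Blind Algorithms).** For every $d\ge2$ and $\rho\in(0,\frac12]$, there are $P$ and $f$ with $|\mathcal Z|<2d$ and $J_d(P)\le2\rho^2$ such that the following holds. For $T\ge d^3/\rho^2$, every parent-blind algorithm has $\mathbb ER_T\ge(d-1)\sqrt T/16$ on some admissible instance.

On the same model, CL-LEV has regret at most $115\rho\sqrt{dT}$.

## 5 EXAMPLES

**Low-order interactions.** Suppose the reward is a polynomial of fixed degree $q$ in $n$ binary parents, so that $d=\Theta(n^q)$. The bounds of Lu et al. are $\tilde O(2^{n/2}\sqrt T)$ and $\tilde O(n^q\sqrt T)$. Theorem 1 gives $O(n^{(q+1)/2}\sqrt T)$ for every upstream graph and intervention set.

**Independently controlled parents.** Lu et al. run simulations on the graph $X_i\to W_i\to Y$, $i\le n$. Suppose each link $X_i\to W_i$ is a binary symmetric channel with correlation $\rho$, so that $C=\Theta(n\rho^2)$. For $\log d\lesssim n\rho^2\lesssim d$, Theorem 3(b) gives the rate $\Theta(\rho\sqrt{dnT})$ for worst-case features.

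Now take $\rho=\frac12$, let $n$ be a large constant multiple of $\log d$, and add $d$ segments. Then $|\mathcal Z|$, the rank and $C_{\chi^2}\ge(5/4)^n-1$ all exceed $d^2$, and $\log|\mathcal A|\ge d$. Every earlier bandit bound in Section 1.2 is then of order at least $d\sqrt T$. Theorem 1 gives $O(\sqrt{dT\log d})$.

**Unreliable interventions.** Suppose $Z=a$ with probability $p$, and otherwise $Z$ takes a default value outside $\mathcal A$. Then (1) gives $J_d\le pd$, while $C=p\log|\mathcal A|$. For large $\mathcal A$, the quantity $\min\{d,C\}$ exceeds $J_d$ by a factor of at least $1/p$. Shannon capacity therefore cannot replace the gain in Theorem 2.

## 6 DISCUSSION & FUTURE WORK

For worst-case features, the regret of a causal linear bandit is governed by how well the causal model can transmit a Gaussian vector. Three questions remain open.

**Models without segments.** Theorem 3(a) leaves a factor $\sqrt{\log d}$ and does not cover $J_d(P)<c_2\log d$.

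**Short horizons.** Theorem 1 holds for all $T$, but the lower bounds need the stated horizons. The rate may be smaller before then.

**Computation.** The input $J=\min\{d,2\log|\mathcal Z|\}$ is always valid, but Step 1 of CL-LEV is a fixed point problem. We make no claim that it can be solved efficiently.

## A Proofs of the Theorems

We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$. We repeatedly use the Chernoff bound
$$\Pr(\|G\|^2>y)\le2^{d/2}e^{-y/4}.\tag{3}$$
All lower bounds use $N(0,1)$ noise.

### A.1 Proof of Lemma 1

(a) If $\mathbb E\|G-u(Z)\|^2=D$, then $\frac d2\log(d/D)\le I(G;Z)\le C(P)$. This is the Gaussian rate-distortion bound combined with data processing (Cover and Thomas, 2006). Hence $J_d\le d(1-e^{-2C(P)/d})\le\min\{d,2C(P)\}$. The bound on $C(P)$ holds because mutual information is at most either entropy.

(b) Padding a decoder with zeros gives $J_{d'}\le J_d$. For the other inequality, fix $(\phi,u)$. The quantity $\mathbb E[2\langle G,u(Z)\rangle-\|u(Z)\|^2]$ is a sum of $d$ coordinate terms. Keep the $d'$ largest, and let $G'$ and $u'$ be the corresponding subvectors. Conditioning on $G$ shows that the retained sum is at most $\mathbb EF_{u'}(G')\le J_{d'}$.

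(c) Let $\Delta=\sum_z\frac{(P_a(z)-P_b(z))^2}{P_a(z)+P_b(z)}$. By Cauchy–Schwarz,
$$\|P_ah-P_bh\|^2\le\Delta\,(P_a\|h\|^2+P_b\|h\|^2).$$
Encode $G$ by $a$ if $G_1>0$ and by $b$ otherwise. Then
$$\mathbb E[G_1\mid Z=z]=\sqrt{2/\pi}\;\frac{P_a(z)-P_b(z)}{P_a(z)+P_b(z)},$$
so (1) gives $J_d\ge\Delta/\pi\ge\Delta/4$. ∎

### A.2 Proof of Theorem 1 (CL-LEV)

**Lemma 2.** For every $\tau$, we have $\sum_a\tau(a)v_N(a,\tau)\le2d/N$.

*Proof.* Draw $Z_1,\dots,Z_{N+1}$ i.i.d. from $P_\tau$ and write $f_i=f(Z_i)$. Let $V=\sum_{i\le N}f_if_i^\top$ and $V'=V+f_{N+1}f_{N+1}^\top$. The scores $h_i=f_i^\top(V')^+f_i$ are exchangeable and sum to $\operatorname{rank}V'\le d$. So $\mathbb Eh_{N+1}\le d/N$.

If $f_{N+1}\notin\operatorname{range}V$, then $h_{N+1}=1$. Otherwise the Sherman–Morrison formula gives $h_{N+1}=y/(1+y)$, where $y=f_{N+1}^\top V^+f_{N+1}$. In both cases $w_V(Z_{N+1})\le2h_{N+1}$. ∎

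**Lemma 3.** If $\xi$ is centered and 1-subgaussian and $g\sim N(0,1)$, then $\mathbb E\psi(\xi)\le\mathbb E\psi(4g)$ for every convex $\psi$.

*Proof.* Let $t\ge0$. The inequality $y_+\le e^{\lambda y-1}/\lambda$ with $\lambda=1+t$ gives $\mathbb E(\xi-t)_+\le e^{-(1+t^2)/2}$. On the other hand,
$$\mathbb E(4g-t)_+=\frac4{\sqrt{2\pi}}\int_0^\infty ye^{-(y+t/4)^2/2}\,dy\ge\sqrt{2/\pi}\,e^{-t^2/16},$$
which is larger. The same comparison holds for $-\xi$. Every convex function is an affine function plus a nonnegative mixture of the functions $(\pm y-t)_+$ with $t\ge0$. ∎

Define $x_\ell=2\beta_\ell\,\mathbb E\,v_{N_\ell}(a^*,\tau_\ell)$.

**Lemma 4.** For every $\ell\ge0$,
$$\mathbb E\max_a\big\{L_\ell(a)-L_\ell(a^*)+\mu_{a^*}-\mu_a\big\}\le5J/\beta_\ell+x_\ell .$$

*Proof.* Condition on the earlier epochs and on the interventions and parents of epoch $\ell$. The noises of this epoch are then independent, centered and 1-subgaussian. Write $\beta=\beta_\ell$ and $\Gamma=\{w_V<1\}$. On $\Gamma$ we have $f^\top V^+V\theta=\mu$. Therefore
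$$L_\ell(a)-\mu_a=D(a)-P_a[\mu\mathbf 1_{\Gamma^c}]-\beta P_a(\Gamma^c),$$
where
$$D(a)=P_a\Big[\mathbf 1_\Gamma\Big(f^\top V^+\sum_tf(Z_t)\xi_t-\beta w_V\Big)\Big].$$

By Lemma 1(c) and the inequality $2\sqrt{Jy}\le J/\beta+\beta y$,
$$(P_{a^*}-P_a)[\mu\mathbf 1_{\Gamma^c}]\le J/\beta+\beta P_a(\Gamma^c)+\beta P_{a^*}(\Gamma^c).$$
The maximum in the lemma is thus at most
$$\max_aD(a)-D(a^*)+J/\beta+2\beta P_{a^*}(\Gamma^c).$$

The function $\max_aD(a)$ is convex in the noise vector. Apply Lemma 3 to one coordinate at a time. This replaces $V^+\sum_tf(Z_t)\xi_t$ by a vector distributed as $4(V^+)^{1/2}G$. With $u=\mathbf 1_\Gamma(V^+)^{1/2}f$, inequality (2) gives
$$\mathbb E\max_aD(a)\le\beta\,\mathbb EF_u(2G/\beta)\le4J/\beta .$$

Finally, $\mathbb E[-D(a^*)]=\beta P_{a^*}[w_V\mathbf 1_\Gamma]$. So the two terms involving $a^*$ contribute at most $2\beta P_{a^*}w_V$, whose unconditional expectation is $x_\ell$. ∎

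*Proof of Theorem 1.* Let $\Delta_\ell=\mathbb E\sum_a\tau_\ell(a)(\mu_{a^*}-\mu_a)$. By Step 1 and Lemma 2,
$$4\beta_\ell v_{N_\ell}(a^*,\tau_\ell)\le\sum_a\tau_\ell(a)\big(L_{\ell-1}(a)-L_{\ell-1}(a^*)\big)+8\beta_\ell d/N_\ell .$$
For $\ell=0$ this gives $N_1x_0\le8\sqrt{dJN_0}$. For $\ell\ge1$, combining it with Lemma 4 gives
$$\Delta_\ell+2x_\ell\le x_{\ell-1}+\frac{5J}{\beta_{\ell-1}}+\frac{8\beta_\ell d}{N_\ell}\le x_{\ell-1}+16\sqrt{dJ/N_\ell}.$$
Multiplying by $N_\ell$,
$$N_\ell\Delta_\ell+N_{\ell+1}x_\ell\le N_\ell x_{\ell-1}+16\sqrt{dJN_\ell}.$$

Let $m$ be the last epoch started. If $m\ge1$, then $N_m\le2T$, and telescoping gives
$$\sum_{\ell=1}^mN_\ell\Delta_\ell\le16\sum_{\ell=0}^m\sqrt{dJN_\ell}\le78\sqrt{dJT}.$$
By Lemma 1(c), every gap is at most $\sqrt{8J}$. Epoch 0 therefore contributes at most $\min\{d,T\}\sqrt{8J}\le3\sqrt{dJT}$. ∎

### A.3 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, write $J=J_d(P)$ with $d\ge1$. We construct features in dimension $d+1$ that force regret $\frac1{12}\sqrt{dJT}$. This suffices, because $dJ_d\ge\frac14(d+1)J_{d+1}$ by Lemma 1(b), and the shift in dimension changes the hypotheses only by constants.

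By (3), there is an absolute constant $\kappa\ge1$ such that $\lambda=\kappa\sqrt d$ satisfies
$$\eta:=\mathbb E\big[\|G\|^2;\|G\|>\lambda/4\big]\le10^{-3}.$$

**Step 1: a bounded decoder.** Choose an encoder with $\mathbb E\|\mathbb E[G\mid Z]\|^2\ge0.9J$. Write $\mathbb E[G\mid Z]=u(Z)+u'(Z)$, where
$$u(Z)=\mathbb E\big[G\mathbf 1\{\|G\|\le\lambda\}\mid Z\big].$$
Set both functions to zero at outputs of probability zero. Then $\|u\|\le\lambda$, and $\mathbb Eu'(Z)=0$ by symmetry.

Let $A=\phi(G)$ and let $A'$ be an independent copy. By Lemma 1(c),
$$\mathbb E\|P_Au'\|^2=\tfrac12\mathbb E\|P_Au'-P_{A'}u'\|^2\le4J\,\mathbb E\|u'(Z)\|^2 .$$
Also,
$$\mathbb E\|u'(Z)\|^2=\mathbb E\big[\langle G,P_Au'\rangle;\|G\|>\lambda\big]\le\sqrt{\eta\,\mathbb E\|P_Au'\|^2}.$$
Together these give $\mathbb E\|u'(Z)\|^2\le4\eta J$. It follows that $\mathbb E\|u(Z)\|^2\le2J$ and
$$\mathbb EF_u(G)\ge\mathbb E\|(u+u')(Z)\|^2-\mathbb E\|u'(Z)\|^2\ge0.8J .$$

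Define the even convex function
$$H(x)=\tfrac12\big(F_u(x)+F_u(-x)\big)=\max_{a,b}\Big\{\langle x,P_au-P_bu\rangle-\tfrac12(P_a+P_b)\|u\|^2\Big\}.$$
We have $H(x)\ge H(0)=-\min_aP_a\|u\|^2\ge-2J$. Lemma 1(c) gives $H(x)\le\max_{y\ge0}\big(\|x\|\sqrt{4Jy}-y/2\big)$. Hence
$$-2J\le H(x)\le2J\|x\|^2.\tag{4}$$

**Step 2: rotations.** Let $\bar H(x)=\mathbb EH(U^\top x)$ for a Haar-distributed orthogonal matrix $U$. Then $\mathbb E\bar H(G)\ge0.8J$. Apply Jensen's inequality to the length of $G$, then use (2) and $(\mathbb E\|G\|)^2\ge d/2$:
$$\bar H(x)\le\mathbb EH\Big(\frac{\|x\|}{\mathbb E\|G\|}G\Big)\le\frac{2J\|x\|^2}{d}.\tag{5}$$

Draw $U_1,\dots,U_{S/2}$ independently from Haar measure and set $U_{s+S/2}=-U_s$. Let
$$\Phi(x)=\frac1S\sum_{s\le S}F_u(U_s^\top x)=\frac2S\sum_{s\le S/2}H(U_s^\top x).$$
By convexity and (4) on the ball of radius $2\lambda$, both $\Phi$ and $\bar H$ are $10J\lambda$-Lipschitz on the ball of radius $\lambda$.

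Take a $1/(800\lambda)$-net of the smaller ball, with at most $(1+1600\lambda^2)^d$ points. At each net point, Hoeffding's inequality gives $|\Phi-\bar H|\le J/40$ except with probability $2e^{-\Omega(S/\lambda^4)}$. By the hypothesis on $S$, some choice of the matrices has $|\Phi-\bar H|\le J/20$ on the whole ball. Fix that choice. Using (4) outside the ball, we get for all $x$
$$|\Phi(x)-\bar H(x)|\le J/20+4J\|x\|^2\mathbf 1\{\|x\|>\lambda\}.\tag{6}$$
In particular, $\mathbb E\Phi(G)\ge0.7J$.

Let $\hat G$ be any conditional expectation of $G$. For $y\ge0$ we have $y^2\mathbf 1\{y>\lambda/2\}\le4(y-\lambda/4)_+^2$. Jensen's inequality therefore gives $\mathbb E[\|\hat G\|^2;\|\hat G\|>\lambda/2]\le4\eta$. With (5) and (6), this yields
$$\tfrac12\mathbb E\Phi(2\hat G)\le\frac{4J}d\mathbb E\|\hat G\|^2+0.1J.\tag{7}$$

**Step 3: the instance.** Let $\epsilon^2=d/(32JT)$, and set
$$f(s,z)=\Big(\tfrac12-2\epsilon\|u(z)\|^2,\ \frac{U_su(z)}{2\lambda}\Big),\qquad\theta=\big(\tfrac12,\ 4\epsilon\lambda G\big).$$
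The mean reward at $(s,z)$ is
$$\tfrac14+\epsilon\big(2\langle G,U_su(z)\rangle-\|u(z)\|^2\big).$$

Put $\lambda'=1/(16\epsilon\lambda)$, so that $\lambda'^2=JT/(8\kappa^2d^2)$. For large $c_1$ we have $\lambda'\ge\lambda$, that is, $\epsilon\lambda^2\le1/16$. The instance is then admissible whenever $\|G\|\le\lambda'$.

**Step 4: Bayesian regret.** Measure rewards after subtracting $\frac14$ and dividing by $\epsilon$. The best intervention earns $\Phi(G)$ per round.

Let $u_t=U_{s_t}u(z_t)$ and $Q=\sum_{t\le T}\mathbb E\|u_t\|^2$. Before round $t$, the posterior of $G$ is Gaussian with covariance $(I+4\epsilon^2\sum_{i<t}u_iu_i^\top)^{-1}$. Let $\hat G_t$ be its mean. Since $I-(I+X)^{-1}\preceq X$ for $X\succeq0$, the law of total variance gives $\mathbb E\|\hat G_t\|^2\le4\epsilon^2Q$.

Given the history, $u_t$ is independent of $G$. The learner's expected reward in round $t$ is therefore
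$$\tfrac12\mathbb E\big[2\langle2\hat G_t,u_t\rangle-\|u_t\|^2\big]-\tfrac12\mathbb E\|u_t\|^2\le\tfrac12\mathbb E\Phi(2\hat G_t)-\tfrac12\mathbb E\|u_t\|^2 .$$
By (7), the sum over $t$ is at most
$$0.1JT+\frac{16J\epsilon^2T}{d}Q-\frac Q2=0.1JT .$$
In the original units, $\mathbb ER_T\ge0.6\,\epsilon JT$.

**Step 5: removing inadmissible parameters.** Suppose $\|G\|>\lambda'$. The rescaled mean reward is then at most $3\lambda\|G\|$ in absolute value. By Lemma 1(c), every gap is at most $9\epsilon\lambda\sqrt J\|G\|$. By Cauchy–Schwarz and (3),
$$\mathbb E[R_T;\|G\|>\lambda']\le9\epsilon T\kappa d\sqrt J\;2^{d/4}e^{-\lambda'^2/8}.$$
For large $c_1$, the quantity $\lambda'^2$ is a large multiple of $d+\log_+(1/J)$, so the right side is at most $0.1\,\epsilon JT$. Some admissible $\theta$ therefore has regret at least $0.5\,\epsilon JT\ge\frac1{12}\sqrt{dJT}$. ∎

### A.4 Proof of Theorem 3

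For $A\sim\tau$ and $Z\sim P_A$, let $\imath_\tau=\log\big(P_A(Z)/P_\tau(Z)\big)$.

**Lemma 5.** There are absolute constants $c_3,c_4>0$ with the following property. Suppose $d\ge2$, $c_3\log d\le r\le d$, $p:=\Pr(\imath_\tau>r)\ge1/d$ and $T\ge d^3$. Then
$$\mathfrak R_T(P,d+1)\ge c_4\sqrt{dTpr}.$$

*Proof.* We use two standard facts (Boucheron et al., 2013). Let $x_1,\dots,x_M$ be unit vectors at pairwise distance at least 1.

- By Sudakov's inequality, $\mathbb E\max_j\langle G,x_j\rangle\ge4c_0\sqrt{\log M}$ for an absolute constant $c_0\in(0,1]$.
- By Gaussian concentration, this maximum falls more than $y$ below its mean with probability at most $e^{-y^2/2}$.

Set
$$\alpha=(c_0/80)^2,\qquad M=\lfloor e^{\alpha r/32}\rfloor,\qquad b=c_0\sqrt{\log M}\le\sqrt d .$$
Taking $c_3$ large makes $d$, $b$ and $\log M/\log d$ exceed any given constant. We use this without further comment.

**Step 1: a code.** For $a$ in the support of $\tau$, let $E_a=\{z:P_a(z)>e^rP_\tau(z)\}$. Then $P_\tau(E_a)\le e^{-r}$. The set $\mathcal A'=\{a:P_a(E_a)\ge p/2\}$ has $\tau(\mathcal A')\ge p/2$.

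Draw $a_1,\dots,a_{2M}$ independently from $\tau(\cdot\mid\mathcal A')$. For $i\ne j$, we have $\mathbb EP_{a_i}(E_{a_j})\le2e^{-r}/p$. So for some draw, at least $M$ indices $i$ satisfy
$$\sum_{j\ne i}P_{a_i}(E_{a_j})\le8Me^{-r}/p\le p/d^2 .$$
Keep $M$ of them and let $D_i=E_{a_i}\setminus\bigcup_{j\ne i}E_{a_j}$. These sets are disjoint, and
$$P_{a_i}(D_i)\ge p/4,\qquad P_{a_i}\Big(\bigcup_{j\ne i}D_j\Big)\le p/d^2.\tag{8}$$

**Step 2: well-spread directions.** Let $\mathcal B=\{B:0\preceq B\preceq I,\ \operatorname{tr}B\le\alpha d/8\}$. We claim there are unit vectors $x_1,\dots,x_M$ at pairwise distance at least 1 such that
$$\#\{j:x_j^\top Bx_j>\alpha\}<d^2\qquad\text{for all }B\in\mathcal B.\tag{9}$$

Draw the vectors independently and uniformly from $\{\pm1/\sqrt d\}^d$. For a fixed $B\in\mathcal B$,
$$\mathbb Ee^{d\,x^\top Bx/4}=\mathbb Ee^{\sqrt{d/2}\,\langle B^{1/2}G,x\rangle}\le\mathbb Ee^{G^\top BG/4}=\det(I-B/2)^{-1/2}\le e^{\operatorname{tr}B/2}.$$
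Hence $\Pr(x^\top Bx>\alpha/2)\le e^{-\alpha d/16}$.

The set $\mathcal B$ contains an $\alpha/2$-net in operator norm of size at most $(1+4/\alpha)^{d^2}$. So (9) fails with probability at most
$$\big((1+4/\alpha)Me^{-\alpha d/16}\big)^{d^2}<\tfrac12 .$$
Some pairwise inner product exceeds $\frac12$ with probability at most $M^2e^{-d/8}<\frac12$. This proves the claim.

**Step 3: the instance.** Let $u=x_j$ on $D_j$, and $u=0$ elsewhere. Put $N=\lceil pT\rceil\in[d^2,2pT]$ and $\epsilon^2=\alpha d/(8N)$. Set
$$f=\big(\tfrac12-2\epsilon b\|u\|^2,\ u/2\big),\qquad\theta=\big(\tfrac12,\ 2\epsilon G\big).$$
Then $\mu_a=\frac14+\epsilon\nu_a$, where $\nu_a=P_a[\langle G,u\rangle-b\|u\|^2]$. Let $\nu^*=\max_a\nu_a$, and define the event
$$\mathcal E=\Big\{\max_j\langle G,x_j\rangle\ge2b,\ \ \|G\|\le3\sqrt d\Big\}.$$

On $\mathcal E$ the instance is admissible, because $3\epsilon\sqrt d\le\frac18$. Also on $\mathcal E$, (8) gives
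$$\nu^*\ge pb/4-4p\,d^{-3/2}\ge pb/5 .$$
We have $\Pr(\mathcal E^c)\le M^{-2c_0^2}+e^{-d}\le d^{-10}$. Since $|\nu_a|\le\|G\|+b$, Cauchy–Schwarz gives
$$\mathbb E\big[\max_a|\nu_a|;\mathcal E^c\big]\le d^{-4}.\tag{10}$$

**Step 4: what the learner can find.** Write $u_t=u(Z_t)$, and call round $t$ a *hit* if $u_t\ne0$. Let $\sigma$ be the earlier of $T$ and the time of the $N$th hit. Let $K$ be the number of hits up to $\sigma$.

Let $\mathcal F_t$ be generated by the first $t$ rounds together with $(a_{t+1},Z_{t+1})$. The posterior of $G$ given $\mathcal F_t$ is $N(\hat G_t,I-B_t)$, where
$$B_t=I-\Big(I+\epsilon^2\sum_{i\le t}u_iu_i^\top\Big)^{-1}.$$
The matrices $B_t$ are increasing and predictable. We have $B_\sigma\in\mathcal B$, because $\operatorname{tr}B_\sigma\le\epsilon^2N$. Given $\mathcal F_{t-1}$, the increment $\hat G_t-\hat G_{t-1}$ is $N(0,B_t-B_{t-1})$.

A martingale with conditionally Gaussian increments and total conditional variance at most $v$ is subgaussian with variance proxy $v$. The expected maximum absolute value of $m$ such variables is at most $\sqrt{2v\log(2m)}$.

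Split $\langle\hat G_\sigma,x_j\rangle$ into two parts. The first sums the increments at times $t$ with $x_j^\top B_tx_j\le\alpha$, and the second sums the rest.

- The first parts are $M$ martingales, each with total variance at most $\alpha$.
- For the second parts, label the indices $j$ in the order in which $x_j^\top B_tx_j$ first exceeds $\alpha$, breaking ties by index. The labelling is predictable, and by (9) fewer than $d^2$ labels are used. Each label defines a martingale with total variance at most 1, which is zero if the label is unused.

Consequently,
$$\Lambda:=\mathbb E\max_j|\langle\hat G_\sigma,x_j\rangle|\le\sqrt{2\alpha\log(2M)}+\sqrt{2\log(2d^2)}\le b/20 .$$

**Step 5: regret.** The event $\{t\le\sigma\}$ is determined before round $t$, and $\sum_{t\le\sigma}u_t$ is $\mathcal F_\sigma$-measurable. Thus
$$\mathbb E\sum_{t\le\sigma}\nu_{a_t}=\mathbb E\Big\langle\hat G_\sigma,\sum_{t\le\sigma}u_t\Big\rangle-b\,\mathbb EK\le N\Lambda-b\,\mathbb EK .$$
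Regret is nondecreasing in time, so
$$\mathbb ER_T/\epsilon\ge\mathbb E[\sigma\nu^*+bK]-pbT/10 .$$

Either $\sigma=T$ or $K=N\ge pT$. On $\mathcal E$, both cases give $\sigma\nu^*+bK\ge pbT/5$. Now use (10) twice: once to bound $\sigma\nu^*$ on $\mathcal E^c$, and once to remove $\mathbb E[R_T;\mathcal E^c]$. This gives
$$\mathbb E[R_T;\mathcal E]\ge\epsilon T\Big(\frac{pb}5\Pr(\mathcal E)-\frac{pb}{10}-3d^{-4}\Big)\ge\frac{\epsilon pbT}{20}\ge c_4\sqrt{dTpr}.\qquad∎$$

*Proof of Theorem 3.* By Lemma 1(b), the shift from $d$ to $d+1$ affects only constants.

(a) Fix an encoder and let $\tau$ be the law of $\phi(G)$. Let $e(Z)$ be a unit vector in the direction of $\mathbb E[G\mid Z]$, and put $X=\langle G,e(Z)\rangle$. By Jensen's inequality,
$$\mathbb E\|\mathbb E[G\mid Z]\|^2\le\mathbb EX^2=4\int_0^\infty\Pr(X^2>4t)\,dt .$$

The law of $(G,Z)$ has density $e^{\imath_\tau}$ with respect to the product of its marginals. Under that product, $X$ is standard normal. Hence
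$$\Pr(X^2>4t)\le\Pr(\imath_\tau>t)+2e^{-t}.$$
Use this for $t\le d$. For $t>d$, use $X^2\le\|G\|^2$ and (3). We obtain
$$J_d\le12+4\sup_\tau\int_0^d\Pr(\imath_\tau>t)\,dt .$$

If $c_2$ is large, some $\tau$ therefore has $\int_{c_3\log d}^d\Pr(\imath_\tau>t)\,dt\ge J_d/8$. So some $r\in[c_3\log d,d]$ satisfies
$$r\Pr(\imath_\tau>r)\ge J_d/(8\log d)\ge1 .$$
In particular $\Pr(\imath_\tau>r)\ge1/d$, and Lemma 5 applies.

(b) Shannon capacity is additive over product channels, so the upper bound follows from Theorem 1.

For the lower bound, choose for each output of $W_i$ an input that maximizes its probability. Let $\tau_i$ be the equal mixture of the uniform law on these inputs and a capacity-achieving law. Write $\imath_i$ for the information density of $W_i$ under $\tau_i$. Then $\imath_i\le\log(2k)$ and $\mathbb Ee^{-\imath_i}\le1$. Concavity of mutual information gives $\mathbb E\imath_i\ge C(W_i)/2$.

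For all real $t$,
$$t^2\le(2+t_+)(t-1+e^{-t}).$$
For $t\le0$ this follows from Taylor's theorem. For $t\ge0$ it is equivalent to $e^{-t}\ge\frac{2-t}{2+t}$. Therefore $\mathbb E\imath_i^2\le(2+\log2k)\,\mathbb E\imath_i$.

Under $\tau=\bigotimes_i\tau_i$, the variable $\imath_\tau$ is the sum of the independent $\imath_i$. Chebyshev's inequality gives
$$\Pr(\imath_\tau\le C/4)\le8(2+\log2k)/C\le\tfrac12 .$$
Apply Lemma 5 with $r=\min\{d,C/4\}$.

(c) The upper bound follows from Theorem 1. For the lower bound, take the noiseless channel on $k^n$ symbols with uniform $\tau$. Apply Lemma 5 with $r=\min\{d,\frac12n\log k\}$ and $p=1$. ∎

### A.5 Proof of Theorem 4

Let $m=d-1$ and $\mathcal A=\{\pm1\}^m$. The parents are $s$, uniform on $\{1,\dots,m\}$, and $w\in\{\pm1\}$ with $\mathbb E[w\mid s,a]=\rho a_s$. Each $P_a$ has chi-squared divergence $\rho^2$ from the uniform law. So $C(P)\le\rho^2$ and $J_d(P)\le2\rho^2$.

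Let $\epsilon=m/(8\rho\sqrt T)$ and let $\omega$ be uniform on $\{\pm1\}^m$. Set
$$f(s,w)=\big(\tfrac12,\ we_s/2\big),\qquad\theta=\big(\tfrac12,\ 2\epsilon\omega\big),$$
where $e_s$ is the $s$th standard basis vector. These instances are admissible, because $\epsilon\sqrt m\le\frac18$. We have $\mu_a=\frac14+\epsilon\rho\langle a,\omega\rangle/m$.

Let $\mathcal N_\pm=N(\frac14\pm\epsilon,1)$. Under intervention $a$, the reward has law $q\mathcal N_++(1-q)\mathcal N_-$, where
$$q=\tfrac12+\tfrac{\rho}{2m}\langle a,\omega\rangle\in[\tfrac14,\tfrac34].$$
Flipping one coordinate of $\omega$ changes $q$ by $\rho/m$. The KL divergence between the two reward laws is at most their chi-squared divergence, which is at most
$$4(\rho/m)^2\chi^2(\mathcal N_+\|\mathcal N_-)=4(\rho/m)^2\big(e^{4\epsilon^2}-1\big)\le20(\rho\epsilon/m)^2<\frac1{2T}.$$

Now consider a parent-blind algorithm. By the chain rule and Pinsker's inequality, the flip changes the law of its intervention–reward history by at most $\frac12$ in total variation. So in every round, each coordinate of $a_t$ disagrees with $\omega$ with probability at least $\frac14$. Each disagreement costs $2\epsilon\rho/m$. The regret averaged over $\omega$ is therefore at least $T\epsilon\rho/2=m\sqrt T/16$. ∎
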